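# Concentration Without Popularity: What a Perfect Recommender Does to Sales on a Random Product Map

Claude

*Autonomous unpublished manuscript*

Recommender systems can concentrate sales, and the usual explanation is that they favor whatever already sells. This paper asks what happens when that flaw is removed. We place products of equal quality at random on a taste map and study a *perfect* recommender, which sees no sales data and suggests to each consumer her closest product. Consumers choose by logit, know every product, and always buy. On two maps without a center, the sphere and the Poisson map, the perfect recommender strictly raises the expected Herfindahl index and all its higher integer-order analogues. This holds in every dimension, at every strength, and for every catalog of three or more products. On the normal map of Fleder and Hosanagar, with a large catalog and a small fixed acceptance rate, the sign depends on the consumers' distance sensitivity $k$ and the dimension $d$: these indices rise if $k>d$ and fall if $k<d$. Two further results concern the Gini coefficient on the Poisson map. It rises when awareness is widened at random. It also rises, in any fixed period, under a sales-based filter with small neighborhoods, when $d\ge2$ and unaided consumers buy their closest product.

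## 1. INTRODUCTION

Online firms spend heavily on making recommendations more accurate. One hoped-for benefit is a more diverse market. If recommenders concentrate sales because they fall back on popular items, then a recommender that no longer needs to fall back should no longer concentrate.

The case for a concentration bias was made by Fleder and Hosanagar (2009). They scatter consumers and products on a map, let consumers choose by logit, and switch on a collaborative filter. Sales become more concentrated, which they trace to the filter's reliance on past sales. Their map permits a control experiment that they did not run. Every consumer has a closest product, so the firm could simply recommend that. Would the bias disappear?

It would not, at least for products of equal quality and fully aware consumers who always buy. Our main result is that on a spherical or Poisson map, perfect recommendations make any given number of randomly drawn consumers more likely to buy the same product. Unaided choice errors subsidize products in crowded parts of the map. Accurate advice withdraws the subsidy and passes it to isolated products, which tend to be the larger sellers already.

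A map with a center adds an opposing force, because errors also subsidize central products. For large catalogs on the normal map we determine which force wins under a small acceptance rate. The answer changes where distance sensitivity equals dimension.

We then turn to two other features of the original model, awareness and feedback from sales. In the cases we solve on the Poisson map, each raises the Gini coefficient, and the reason is again geometric. For managers, the lesson is that rising concentration does not by itself show that a recommender is biased toward hits.

Section 2 places the question in the literature, and Section 3 makes it precise. Sections 4 and 5 give the results. Section 6 considers welfare, and Section 7 lists what remains open. Proofs are in the appendix.

## 2. PRIOR WORK

The concentration effect has been found in a field experiment (Lee & Hosanagar 2019) and in simulations of latent-factor recommenders (Calvano et al. 2025). Analytis et al. (2019) characterize the long-run outcomes of processes that reinforce a popularity ranking. Other work suggests that better personalization reverses the effect. Hervas-Drane (2015) obtains this in a model of word of mouth. Aridor et al. (2026) find that improvements to Netflix's recommender lowered the Herfindahl index of plays. They explain this with a recommender that defaults to a hit when it fails to identify a user's best title.

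Lower frictions are known to create superstars when products differ in quality (Rosen 1981; Bar-Isaac et al. 2012). Our products differ only in location. The fact that logit choice rewards near-duplicates goes back to Debreu (1960).

Stochastic geometry describes the two extremes of our problem. When choice has no noise, sales are the volumes of Voronoi cells. Gilbert (1962) computed their variance, and Devroye et al. (2017) showed that their limiting law does not depend on the density of the map. For very noisy choice, George et al. (2019) derive the limiting load of a base station in a wireless network. It is also known that lowering the noise makes a *single* logit distribution less uncertain (e.g., Mattei & Loureiro 2026). That does not determine the effect on total sales, since different consumers move toward different products.

We know of no earlier result that orders total sales across all noise levels, or that identifies the sign change at $k=d$. Our proofs borrow two ideas: two-point reflection (Baernstein & Taylor 1976), and the nonnegative Fourier coefficients behind Griffiths' inequalities for ferromagnets (Ginibre 1970). The filter in Section 5.2 is a version, with memory, of the threshold dynamics of Merriman et al. (1994).

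## 3. PROBLEM DEFINITION

### 3.1 Measures of Concentration

Scale the mass of consumers so that the average product sells one unit. Let $a$ be the sales of a typical product, which are random because the map is random. For an integer $m\ge2$, define

$$H_m:=E[a^m].$$

With $J$ products, $H_m/J^{m-1}$ is the probability that $m$ randomly drawn consumers buy the same product. In particular, $H_2/J$ is the expected Herfindahl index.

On an infinite map we also use the Lorenz curve of the law of $a$. Its Gini coefficient is $G=\frac12E|a-a'|$, where $a'$ is an independent copy.

The two measures agree over short observation windows. Suppose that $H_3<\infty$ and that a product's realized count $N$ is Poisson with mean $\lambda a$. As $\lambda\to0$, the Gini coefficient of $N$ is

$$1-\frac1\lambda\sum_{n\ge1}\Pr(N\ge n)^2=1-\lambda+\lambda^2H_2+O(\lambda^3).\tag{1}$$

This follows from $\Pr(N\ge1)=\lambda-\lambda^2H_2/2+O(\lambda^3)$ and $\sum_{n\ge2}\Pr(N\ge n)=O(\lambda^2)$.

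### 3.2 Problem Statement

We adapt the terminology of Fleder and Hosanagar.

**Definition.** A recommender has a *concentration bias* in a given index if the index is higher with the recommender than without it. It has a *diversity bias* if the index is lower.

The problem is to determine which bias, if either, belongs to a recommender that makes no mistakes.

## 4. ANALYTICAL MODEL

### 4.1 Assumptions and Model

**Assumption 1.** *There is a continuum of consumers. Each knows all products and buys exactly one.* There is no outside good. Awareness is relaxed in Section 5.1.

**Assumption 2.** *Product locations $y_j$ and consumer locations $x$ follow one of three maps of dimension $d\ge1$.*

| Map | Products | Consumers |
|---|---|---|
| Spherical | $J\ge3$ independent uniform points on the sphere $S^d$ | Uniform, mass $J$ |
| Poisson | Unit-rate Poisson process in $\mathbb R^d$ | Unit density |
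| Normal | $J$ independent standard normal points in $\mathbb R^d$ | Standard normal, mass $J$ |

The typical product is product 1. On the Poisson map it is an extra product placed at the origin. The normal map is the one that Fleder and Hosanagar simulate.

**Assumption 3.** *Unaided consumers choose in proportion to the appeal $w_j(x)=\mathrm{dist}(x,y_j)^{-k}$, where $k>0$.* This is the logit with utility $-k\log\mathrm{dist}$. The Poisson map requires $k>d$, so that total appeal is finite. On the sphere, the logarithm may be replaced by any strictly increasing function, which covers dot-product utilities.

**Assumption 4.** *The perfect recommender suggests the closest product.* Let $I_j(x)$ indicate that product $j$ is closest to $x$. We call $\{x:I_j(x)=1\}$ the *territory* of $j$.

This recommender is also what a basic collaborative filter becomes when data are plentiful. With long histories and many customers, a consumer's few most similar users have almost her own purchase frequencies. Their best seller is then her closest product.

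**Assumption 5.** *Recommendations act through salience or through acceptance.* Under *salience* $\delta\ge0$, the choice probabilities are

$$P_j(x)=\frac{w_j(x)\,e^{\delta I_j(x)}}{\sum_i w_i(x)\,e^{\delta I_i(x)}}.\tag{2}$$

Under *acceptance* $r$, the consumer takes the suggestion with probability $r$ and otherwise chooses unaided. Fleder and Hosanagar use the first response in their simulation and the second in their urn model.

We call (2) the *rule* $(k,\delta)$, and let $\delta=\infty$ denote the rule $P_j=I_j$. A product's sales are the integral of its choice probability over consumers.

### 4.2 Model Results

Two examples show the forces at work. First, put two nearly identical products on one side of a circle and a third on the opposite side. Very noisy consumers give each about a third of the market. Fully accepted recommendations give shares near $(\frac14,\frac14,\frac12)$, so concentration rises.

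Second, put one product and one consumer at each of $-1$, $0$ and $1$, with appeal $4,2,1$ at distances $0,1,2$. The middle product has share $5/14$. Fully accepted recommendations equalize the shares, so concentration falls.

#### 4.2.1 Maps without a center

On these maps the first force prevails in expectation, whatever the parameters.

**Proposition 1.** *Sharper choice concentrates sales. Take the spherical or the Poisson map. Let $a$ and $b$ be the typical product's sales under two distinct rules $(k,\delta)$ and $(k',\delta')$, where $k\le k'$, $\delta\le\delta'\le\infty$ and $\delta<\infty$. For every integer $m\ge2$,*

$$E\big[((1-r)a+rb)^m\big]$$

*is strictly increasing in $r\in[0,1]$.*

The proposition also covers an imperfect recommender that draws its suggestion from the logit with its own sensitivity $k'$.

**Corollary 1.** *On the spherical and Poisson maps, the following hold for every integer $m\ge2$ and all sensitivities allowed by Assumption 3.*

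| Recommender | Response | Behavior of $H_m$ |
|---|---|---|
| Perfect | Salience | Strictly increasing in $\delta$ |
| Perfect | Acceptance | Strictly increasing in $r$ |
| Logit, $k'>k$ | Acceptance | Strictly increasing in $r$ |
| Logit, $k'<k$ | Acceptance | Strictly decreasing in $r$ |
| None | – | Strictly increasing in $k$ |

Thus a logit recommender concentrates sales exactly when it is more discriminating than its users. By (1), each comparison on the Poisson map also holds for the Gini coefficient of sales over a sufficiently short window.

#### 4.2.2 The normal map

Let $A$ be the volume of the typical territory on the Poisson map, and let $\sigma^2=\operatorname{Var}A$. Let $\varphi$ be the standard normal density. For $k<d$, define

$$V(x)=\int|x-z|^{-k}\varphi(z)\,dz,\qquad \beta(y)=\int\frac{|x-y|^{-k}}{V(x)}\,\varphi(x)\,dx .$$

The function $\beta$ measures the advantage of a central location. Let $Y$ be standard normal and independent of $A$, and put $v=\operatorname{Var}\beta(Y)$.

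**Proposition 2.** *A change of sign at $k=d$. Take the normal map, fix an integer $m\ge2$, and let $J\to\infty$.*

*(a) If $k>d$, then under either response $H_m$ converges to its value on the Poisson map. For each fixed $\delta>0$ or $r>0$, the perfect recommender has a concentration bias in $H_m$ for all large $J$.*

*(b) If $k<d$, then $v>0$, and under acceptance*

$$H_m\to E\big[((1-r)\beta(Y)+rA)^m\big].$$

*For each sufficiently small fixed $r>0$, the perfect recommender has a diversity bias in $H_m$ for all large $J$. The change in $H_2$ converges to*

$$r\,[(v+\sigma^2)\,r-2v].$$

When $k>d$, a consumer's errors stay among her closest products, and she behaves as if the map had no center. The base case of Fleder and Hosanagar, $k=10$ and $d=2$, lies on this side of the threshold.

When $k<d$, errors range over the whole catalog and favor the center. The recommender then replaces inequality of location with inequality of territory. The two are independent in the limit, so a little advice evens out sales. The limiting change in $H_2$ is negative exactly when $0<r<2v/(v+\sigma^2)$.

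## 5. SENSITIVITY ANALYSIS

Both extensions use the Poisson map. We write $k=\infty$ for consumers who buy the closest product they know.

### 5.1 Awareness in Place of Salience

Suppose each consumer knows each product independently with probability $\alpha$, and chooses unaided among those she knows. A recommender that shows products at random, with no salience, simply raises $\alpha$.

**Proposition 3.** *Wider awareness concentrates sales. Take the Poisson map with $d<k\le\infty$, and let $0<\alpha<\alpha'\le1$. The Lorenz curve under $\alpha'$ lies nowhere above the curve under $\alpha$, and the Gini coefficient is strictly larger.*

Every product receives the same extra exposure, and sales still become less equal. Ignorance had shielded crowded products from their neighbors. When $k=\infty$, telling each consumer about her closest product is equivalent to setting $\alpha'=1$. In that case the proposition also covers the perfect recommender's pure awareness effect.

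### 5.2 A Filter That Reads Sales

We now restore feedback, with full awareness and $k=\infty$. Period 0 has no recommendations. In each later period, a consumer is shown the product with the highest cumulative sales among consumers within distance $h$ of her. Ties go to the closer product. She accepts with probability $r\in(0,1]$. Let $G_t$ be the Gini coefficient of sales in period $t$.

**Proposition 4.** *The filter rewards differentiation. Take the Poisson map with $d\ge2$, and fix $r$ and $t\ge1$.*

*(a) Suppose that at most three territories come within distance $th$ of a consumer whose unique closest product is $i$. If she is shown $j\ne i$ in period $t$, then a third territory is present, and its product is strictly closer to $i$ than to $j$.*

*(b) There are constants $0<c_1<c_2$ such that $c_1h^2\le G_t-G_0\le c_2h^2$ for all sufficiently small $h$.*

The hypothesis of (a) fails only for a fraction $O(h^3)$ of consumers. Its conclusion makes no reference to total sales. Two similar products split the neighborhood's vote, and the more distinctive product gains. Concentration follows because that product tends to have the larger territory.

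## 6. WELFARE IMPLICATIONS

Under either response, the perfect recommender moves probability from every other product to the closest one. Every consumer's expected distance to her purchase therefore falls. In Proposition 1, better matches and higher concentration arrive together. A firm that rejected every design change that raised the Herfindahl index would, in this model, reject perfect recommendations.

The effect has a ceiling. On the Poisson map, Proposition 1 gives $1\le H_2\le E[A^2]$ for every rule. In two dimensions $E[A^2]\approx1.280$ (Gilbert 1962; Devroye et al. 2017), so accuracy alone raises $H_2$ by at most about 28%. We therefore do not claim that geometry accounts for the magnitudes in Fleder and Hosanagar's simulation, which also has uneven awareness and an outside good. It supplies a benchmark against which popularity bias can be measured.

## 7. CONCLUSIONS AND FUTURE WORK

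A concentration bias does not require a popularity bias. Under Assumptions 1–5, a flawless recommender raises every $H_m$ on spherical and Poisson maps. On large normal maps it does so when $k>d$, while at small acceptance rates it does the opposite when $k<d$.

Several cases remain open. We have not proved Proposition 1 for the Gini coefficient, apart from short windows. Proposition 2 omits $k=d$, and it omits salience when $k<d$. Proposition 4 is limited to small neighborhoods and a fixed period. Adding quality differences or an outside good would also require new arguments.

## APPENDIX

We use the Mecke equation (Last & Penrose 2017, Chapter 4). For a unit-rate Poisson process $\Pi$ and a nonnegative or absolutely integrable $g$,

$$E\sum_{\text{distinct }y_1,\dots,y_n\in\Pi}g(y,\Pi)=\int E\,g(y,\Pi\cup\{y_1,\dots,y_n\})\,dy .$$

Together with translation invariance, it gives $Ea=1$ on the Poisson map. Two lemmas precede the main proof.

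**Lemma 1.** (Bounds on choice probabilities). *Let product 1 be at distance $\rho$ from $x$. Let $R$ be the distance from $x$ to the closest other product, and let $N(u)$ count the other products within distance $u$ of $x$. With appeal $\mathrm{dist}^{-k}$ and $\delta<\infty$,*

$$P_1(x)\le e^\delta\min(1,R/\rho)^k,\qquad P_1(x)\le e^\delta\frac{(u/\rho)^k}{1+N(u)}\quad(u\ge\rho).$$

*The indicator $I_1(x)$ satisfies the first bound for every $k$, and the second for $u=\rho$, both without the factor $e^\delta$. On the Poisson map, sales under every rule have finite moments of all orders.*

*Proof.* In the denominator of (2), keep only the closest other product, or only the products within distance $u$. The claims for $I_1$ are immediate. On the Poisson map $R$ has all moments, and its law does not depend on $x$. Every $L^n$ norm of $P_1(x)$ is thus at most $C\min(1,|x|^{-k})$ with $k>d$. Now apply Minkowski's inequality. □

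Let $\tau=(\tau_z)$ be a finite or countable family of independent fair signs. For a function $X(\tau)$ with all moments finite and a finite set $S$, put $\hat X(S)=E[X\prod_{z\in S}\tau_z]$. Call $X$ *positive definite* if $\hat X(S)\ge0$ for every $S$.

**Lemma 2.** (Closure). *(i) Products of positive definite functions are positive definite. So are nonnegative mixtures, when they converge absolutely and have all moments.*

*(ii) If $X$ is positive definite and $p\ge|q|$, then $pX(\tau)+qX(-\tau)$ is positive definite.*

*(iii) If $0\le g_z(-1)\le g_z(1)\le1$ for all $z$, then $\prod_z g_z(\tau_z)$ is positive definite.*

*Proof.* Parseval's identity gives

$$\widehat{X_1X_2}(S)=\sum_T\hat X_1(T)\hat X_2(S\triangle T).\tag{3}$$

This and Fubini's theorem prove (i). The coefficients in (ii) are $(p+(-1)^{|S|}q)\hat X(S)$. Those in (iii) are products of the nonnegative numbers $\frac12(g_z(1)\pm g_z(-1))$. □

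### Proof of Proposition 1

The function of $r$ is a convex polynomial on $[0,1]$, with slope $mE[a^{m-1}(b-a)]$ at zero. It suffices to show that this slope is positive.

*Step 1: pairs.* Let $P$ and $Q$ be the choice probabilities under $(k,\delta)$ and $(k',\delta')$. Both sum to one, so

$$b-a=\sum_{j\ne1}\Phi_j,\qquad\Phi_j=\int(Q_1P_j-P_1Q_j)\,dx .$$

The sum and integrals converge absolutely, with bound $a+b$. By exchangeability on the sphere, or the Mecke equation on the Poisson map, it suffices to prove $E[a^{m-1}\Phi_2]>0$ for fixed distinct $y_1,y_2$. The other products, which we call *rivals*, are $J-2$ uniform points or a Poisson process.

*Step 2: folding.* Let $x\mapsto x^*$ be the reflection that exchanges $y_1$ and $y_2$. Let $\Omega$ be the set of points strictly closer to $y_1$ than to $y_2$. Condition on the unordered pair $\{z,z^*\}$ for every rival. Put $\tau_z=-1$ if the rival lies in $\Omega$, and $\tau_z=1$ otherwise. These are independent fair signs. Changing $\tau_z$ from $-1$ to $1$ moves the rival strictly farther from every $x\in\Omega$.

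Fix $x\in\Omega$, so that $w_1>w_2$ and $I_2=0$. Let $B$ be the sum and $M$ the maximum of the rivals' appeals at $x$. With $c=e^\delta-1$, the denominator of (2) is

$$Z=w_1+w_2+B+c\max(w_1,M).$$

By Lemma 2(iii), the functions $I_1$, $e^{-uB}$ and $\mathbf 1\{M\le s\}$ are positive definite. The function $e^{-uc\max(w_1,M)}$ is constant if $c=0$. Otherwise it equals $\int_{w_1}^\infty uc\,e^{-ucs}\,\mathbf 1\{M\le s\}\,ds$. Hence

$$1/Z=\int_0^\infty e^{-uZ}\,du$$

is positive definite.

*Step 3: sales.* The situation at $x^*$ under $\tau$ is the situation at $x$ under $-\tau$, with products 1 and 2 exchanged. Therefore

$$a=\int_\Omega\left[\frac{w_1}{Z(\tau)}+\frac{w_2}{Z(-\tau)}+\frac{c\,w_1I_1(\tau)}{Z(\tau)}\right]dx .$$

Since $w_1>w_2$, Lemma 2 shows that $a$ is positive definite.

*Step 4: transfers.* The same symmetry gives

$$\Phi_2=\int_\Omega[F(\tau)-F(-\tau)]\,dx,\qquad F=Q_1P_2-P_1Q_2 .$$

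If $\delta'=\infty$, then $F=w_2I_1/Z$. Otherwise, using primes for the second rule,

$$F=\frac{(w_1'w_2-w_1w_2')+(c'w_1'w_2-c\,w_1w_2')\,I_1}{ZZ'} .$$

Both expressions in parentheses are nonnegative, because $w_1'/w_2'\ge w_1/w_2$ and $c'\ge c\ge0$. Thus $F$ is positive definite in either case. By Lemma 2, so is $\Phi_2$.

*Step 5: strict positivity.* Pick any rival $z$. Keeping one term in each use of (3),

$$E_\tau[a^{m-1}\Phi_2]\ge\hat a(\emptyset)^{m-2}\,\hat a(\{z\})\,\hat\Phi_2(\{z\}).$$

Clearly $\hat a(\emptyset)>0$. Next, $\hat a(\{z\})>0$, because $w_1>w_2$ and $1/Z$ is strictly increasing in $\tau_z$.

Finally, for $x$ close enough to $y_1$ we have $I_1=1$ for every $\tau$. There the numerator of $F$ does not depend on $\tau$, and it is positive because the rules differ. So $F$ is strictly increasing in $\tau_z$ for those $x$, and $\hat\Phi_2(\{z\})>0$. Removing the conditioning completes the proof. □

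### Proof of Corollary 1

The first and last rows compare $r=0$ with $r=1$ in Proposition 1. The second row uses the rules $(k,0)$ and $(k,\infty)$. The third uses $(k,0)$ and $(k',0)$. The fourth uses the same two rules with their roles exchanged. □

### Proof of Proposition 2

Let $\mu$ be the standard normal law, and let $B(x,u)$ denote a ball. Condition on $y_1=y$, and put

$$\rho=|x-y|,\qquad\ell=(1+|y|)^{-1},\qquad s=(J\varphi(y))^{-1/d}.$$

Write $\|\cdot\|$ for the conditional $L^n$ norm, with $n$ any fixed positive integer. The constants $c,C>0$ do not depend on $J$, $x$ or $y$.

*Step 1: uniform bounds.* The identity $\varphi(x+z)=\varphi(x)e^{-x\cdot z-|z|^2/2}$ gives

$$\mu(B(x,u))\ge c\,\varphi(x)u^d\quad(u\le1),\qquad\mu(B(x,1))\ge c\,\varphi(x)e^{|x|/2}.$$

It also gives $c\le\varphi(x)/\varphi(y)\le C$ when $\rho\le\ell$. If $N$ is binomial$(J-1,q)$, then $E[1/((N+1)\cdots(N+n))]\le(Jq)^{-n}$, and so $\|1/(1+N)\|\le C/(Jq)$.

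For $\rho>\ell$, the second bound of Lemma 1 with $u=\rho$ yields

$$J\varphi(x)\|P_1(x)\|\le C\big(\rho^{-d}\mathbf 1\{\rho\le1\}+e^{-|x|/2}\big).\tag{4}$$

For $\rho\le\ell$ and $u\le\rho$, we have $\Pr(R>u)\le e^{-c(u/s)^d}$. The first bound then yields

$$J\varphi(x)\|P_1(x)\|\le Cs^{-d}\min(1,s/\rho)^k .\tag{5}$$

For $\rho\le\ell$ and $\delta=0$, the second bound with $u=\ell$ yields

$$J\varphi(x)\|P_1(x)\|\le C\ell^{k-d}\rho^{-k}.\tag{6}$$

The right side of (4) has integral at most $C\log(2+|y|)$ over $\rho>\ell$. Over $\rho\le\ell$, that of (5) has integral at most $C$ if $k>d$, and that of (6) has integral at most $C$ if $k<d$. The rule $\delta=\infty$ does not depend on $k$, so we treat it as a case of $k>d$.

By Minkowski's inequality, all the sales variables in the proposition have conditional norms at most $C\log(2+|y|)$. By dominated convergence, it suffices to find the limits of conditional moments for each fixed $y$.

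*Step 2: $k>d$.* At fixed $x\ne y$, the first bound of Lemma 1 gives $J\|P_1(x)\|=O(J^{1-k/d})\to0$. By (4), sales to the region $\rho>\ell$ tend to zero in every $L^n$.

In the remaining region substitute $x=y+sz$. Choice probabilities are unchanged by this rescaling, and the consumer density becomes $\varphi(y+sz)/\varphi(y)\to1$. The other $J-1$ products have intensity $(1-1/J)\varphi(y+sz)/\varphi(y)$. On each bounded ball they therefore converge in total variation to a unit-rate Poisson process. Their intensity is at most $\varphi(0)/\varphi(y)$ everywhere. Hence the expected appeal at a fixed $z$ of all products beyond radius $K$ is $O(K^{d-k})$, uniformly in $J$.

It follows that the expectation of any product of choice probabilities at fixed nonzero points $z_1,\dots,z_m$ converges to its Poisson value. The factors may have different saliences. By (5) and Hölder's inequality, the integrand is dominated by $C\prod_i\min(1,|z_i|^{-k})$. Thus all joint moments of sales converge to their Poisson values. Corollary 1 then gives (a).

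*Step 3: $k<d$.* For unaided choice, the law of large numbers gives $JP_1(x)\to\rho^{-k}/V(x)$ almost surely. By (4) and (6), this convergence holds in every $L^n$ and can be integrated over $x$. Unaided sales therefore tend to $\beta(y)$ in every $L^n$.

By Step 2, the conditional moments of sales under $\delta=\infty$ tend to those of $A$, whatever $y$ is. (This case is due to Devroye et al. 2017.) Expanding the $m$th power gives the stated limit of $H_m$.

Fubini's theorem gives $E\beta(Y)=1$. Since $V(x)\ge c(1+|x|)^{-k}$, the function $\varphi/V$ decays rapidly, and so $\beta(y)\to0$ as $|y|\to\infty$. Hence $\beta(Y)$ is not constant, and $v>0$. The slope of the limit at $r=0$ is

$$m\big(E\beta(Y)^{m-1}-E\beta(Y)^m\big)=-m\operatorname{Cov}\big(\beta(Y)^{m-1},\beta(Y)\big)<0 .$$

For $m=2$ the limit is $1+(1-r)^2v+r^2\sigma^2$, which gives the last formula. □

### Proof of Proposition 3

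Let $a_\alpha(\Pi)$ be the sales of a product at the origin when the other products are $\Pi$. Let $\Pi_\theta$ retain each point of $\Pi$ independently with probability $\theta$. Then $a_\alpha(\Pi)=\alpha E[a_1(\Pi_\alpha)\mid\Pi]$. Take $\theta=\alpha/\alpha'$ and thin in two stages. This gives

$$a_\alpha(\Pi)=E[W\mid\Pi],\qquad W=\theta\,a_{\alpha'}(\Pi_\theta).$$

Choice depends only on ratios of distances, so $W=a_{\alpha'}(\theta^{1/d}\Pi_\theta)$. The process $\theta^{1/d}\Pi_\theta$ is again unit-rate Poisson. Thus $W$ has the law of $a_{\alpha'}(\Pi)$.

By Jensen's inequality, every convex function has weakly larger expectation under $\alpha'$. For nonnegative variables with equal means, this is equivalent to the stated order of Lorenz curves (Atkinson 1970).

Given $\Pi$, the variable $W$ is not constant, because retaining the product closest to the origin strictly lowers it. The two variances, which are finite by Lemma 1 and the order just proved, therefore differ. So the Lorenz curves differ, and the Gini coefficient strictly rises. □

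### Proof of Proposition 4

**Lemma 3.** (Three products). *Run the filter with only three products and unit consumer density on $\mathbb R^d$. If $|y_3-y_2|\le|y_3-y_1|$, then product 2 is never shown to a consumer who is strictly closer to product 1 than to product 2. The same holds if product 3 is absent.*

*Proof.* Define $\Omega$ and $x^*$ as before. Call an assignment of products to consumers *tilted* if, for almost every $z\in\Omega$, either $z$ is assigned 1, or both $z$ and $z^*$ are assigned 3.

For a tilted assignment, let $u_j(x)$ be the mass assigned $j$ within $B(x,h)$. We claim that for $x\in\Omega$,

$$u_1(x)\ge\max\{u_2(x),\,u_1(x^*),\,u_2(x^*)\},\qquad u_3(x^*)\ge u_3(x).\tag{7}$$

Consider a pair $z\in\Omega$ and $z^*$. Since $|x-z|<|x-z^*|$, there are only two ways in which it can contribute.

- Both points lie in both balls. The pair then contributes equally at $x$ and $x^*$, and it holds at least as many 1s as 2s.
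- The point $z$ lies only in $B(x,h)$, and $z^*$ lies only in $B(x^*,h)$. Then either $z$ contributes to $u_1(x)$, or the pair contributes equally to $u_3(x)$ and $u_3(x^*)$.

Each case respects (7), which proves the claim.

The scores $-|x-y_j|$ also satisfy (7), with product 1 strictly ahead of product 2. Any scores with these properties, and with ties of measure zero, produce a tilted assignment. Indeed, product 2 never wins at $x\in\Omega$, and if product 3 wins at $x$, it also wins at $x^*$.

So the closest-product assignment is tilted. Cumulative sales are a nonnegative combination of that assignment and the earlier recommendations. By induction their local totals satisfy (7), as does the tie-breaking score. Every later recommendation is therefore tilted and never shows product 2 in $\Omega$. □

*Part (a).* By induction on $t$, the recommendation at $x$ depends only on the territories within distance $\varepsilon=th$ of $x$ and on their products. We may delete all other products and apply Lemma 3.

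*Part (b), upper bound.* Let $R_1<R_2<\cdots$ be the distances from a consumer at the origin to the products. A territory that meets $B(0,\varepsilon)$ belongs to a product within distance $R_1+2\varepsilon$. Conditioning on $R_1$ and counting Poisson points in a shell gives

$$\Pr(R_3\le R_1+4\varepsilon)=O(h^2),\qquad\Pr(R_4\le R_1+4\varepsilon)=O(h^3).\tag{8}$$

Let $a_t$ be the typical product's sales in period $t$, so that $a_0=A$. By (a) and (8), only a fraction $O(h^2)$ of consumers are shown anything other than their closest product. The Mecke equation then gives $|G_t-G_0|\le E|a_t-A|=O(h^2)$.

*Part (b), lower bound.* Put $f(s)=E\,\mathrm{sign}(s-A)$. This function is bounded. It is strictly increasing on $(0,\infty)$, since a territory can approximate a cube of any size. With an independent copy $(a_t',A')$,

$$G_t\ge\tfrac12E[(a_t-a_t')\,\mathrm{sign}(A-A')]=E[a_tf(A)],$$

and equality holds at $t=0$. The Mecke equation and translation invariance give

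$$G_t-G_0\ge r\,E[f(A_{\rm shown})-f(A_{\rm closest})].\tag{9}$$

The volumes here are those of the territories of the product shown to, and the product closest to, the consumer at the origin.

For a triple $y=(y_1,y_2,y_3)$, consider the market with only those products. Let $D_h(y)$ be the set of consumers who are closest to 2 and are shown 1 in period $t$. For $x\in D_h(y)$, part (a) shows that all three territories meet $B(x,\varepsilon)$. In particular $|x-x^*|\le2\varepsilon$.

Let $U$ be the union of the balls of radius $|x-y_2|+2\varepsilon$ about $x$ and $x^*$. It is symmetric under the reflection and lies within $B(x,|x-y_2|+4\varepsilon)$. If $U$ contains no further product, the full market makes the same recommendation at $x$.

At most one ordered triple of products has $0\in D_h(y)$ with $U$ otherwise empty. Such a triple exists whenever the origin is shown a product other than its closest and $R_4>R_1+4\varepsilon$. Apply (8) and the Mecke equation, and translate $y_2$ to the origin. The expectation in (9) becomes

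$$\iint\!\int_{D_h(y)}\Delta_h(x,y)\,dx\,dy_1\,dy_3+O(h^3),\tag{10}$$

where

$$\Delta_h(x,y)=E\big[(f(A_1)-f(A_2))\,\mathbf 1\{\Pi\cap U=\emptyset\}\big].$$

Here $A_j=A_j(y_3,\Pi)$ is the volume of territory $j$ when the triple is added to $\Pi$.

If $D_h(y)$ is nonempty, then by (a) $y_3$ is strictly closer to $y_2$ than to $y_1$. Replacing $y_3$ by $y_3^*$ brings it closer to every point of $\Omega$, so

$$A_2(y_3,\Pi)=A_1(y_3^*,\Pi^*)\le A_1(y_3,\Pi^*).\tag{11}$$

The process $\Pi^*$ has the law of $\Pi$, and $U$ is symmetric. Hence $\Delta_h\ge0$.

For a noncollinear triple, the three territories of the three-product market are wedges around the $(d-2)$-dimensional flat $L$ of equidistant points. The order of the three distances is unchanged by translation along $L$ and by dilation about $L$. Thus $D_h(y)=L+hD(y)$, where $D(y)$ is a planar set orthogonal to $L$ that does not depend on $h$. By Fatou's lemma, the lower limit of $h^{-2}$ times (10) is at least

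$$\iint\operatorname{area}(D(y))\int_L\Delta_0(p,y)\,dp\,dy_1\,dy_3,\tag{12}$$

where $\Delta_0$ uses $U=B(p,|p-y_2|)$. When $d=2$, the inner integral is evaluation at a point.

It remains to show that (12) is positive. When $U$ is empty, territory 1 coincides with its wedge near $p$, and replacing $y_3$ by $y_3^*$ strictly narrows that wedge. So (11) is strict, and $\Delta_0>0$ whenever $D(y)$ is nonempty.

Finally, take any scalene triangle. The product opposite its longest side has the narrowest wedge, with angle below $120^\circ$. By Lemma 3 it never sells outside that wedge. For consumers close enough to $L$, it therefore holds less than a third of local sales in every period, and it is not shown. Label it 2. For one labeling of the other two products, $D(y)$ has positive area. Hence (12) is positive, and the lower bound follows from (9). □
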